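\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\def\Rset{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\nys}{Nystr\"{o}m}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\epsilon}
\providecommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Non-Adaptive Exact Recovery and the Limits of the \nys\ Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \nys\ method recovers an $n\times n$ positive semidefinite matrix of rank
at most $r$ and entrywise coherence at most $\mu$ from $O(\mu^2r\log r)$
uniformly sampled columns. We ask how much can be gained by reading an
arbitrary random set of entries, chosen in advance, and decoding it in an
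arbitrary way. We assume that the bound $\mu$ stays above a constant larger
than one. If $r\ge2$ is fixed and is the order of a Hadamard matrix, nothing
can be gained as $n\to\infty$: at every linear budget, the \nys\ method attains
the limiting minimax probability of exact recovery. If $r\to\infty$ and
$\mu^2r\log^2r=o(n)$, exact recovery has a sharp threshold at
$\frac12\mu^2rn\log\min\{r^2,n/\mu^2\}$ entries. In this regime the \nys\
method is therefore optimal, leading constant included, precisely when
$r\le(n/\mu^2)^{1/2+o(1)}$. At higher ranks a scheme based on diagonal blocks
is optimal, and it saves a factor of up to two. Under the same conditions we
obtain the sharp threshold for general incoherent square matrices, which was
previously known up to constant factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Kernel methods work with a matrix that has one entry for every pair of data
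points, and for a large dataset only a small fraction of these entries can be
evaluated. The \nys\ method \citep{Williams00} spends its evaluations on $l$
whole columns, chosen uniformly at random. \citet{TR10} connected its success
to matrix coherence. They proved that a symmetric positive semidefinite (SPSD)
matrix $G\in\Rset^{n\times n}$ of rank $r$, whose singular vectors have entries
of size at most $\mu/\sqrt n$, is recovered exactly with probability $1-\delta$
from $l=O(\mu^2r\log(r/\delta))$ columns. They also viewed this as a result on
matrix completion, and that view raises the question we study. Among all ways
of choosing $nl$ entries before seeing any of them, how good are $l$ random
columns?

There is a reason to expect that they are wasteful. The entry $G_{ij}$ carries
information about both point $i$ and point $j$. A regular pattern in which
every point is compared with $l$ others costs $nl/2$ entries, half the price of
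$l$ columns. On the other hand, columns compare all points with the \emph{same}
$l$ points, so only one random sample has to be representative. A general
pattern can mix these two arrangements at many scales, and a sharp lower bound
must account for every such mixture.

Earlier work settles the order of magnitude. For column sampling, matrix
Chernoff bounds give explicit constants \citep{Tropp11,Gittens11}, and the
coupon collector problem shows that the factor $\log r$ is needed
\citep{Tropp11}. For uniformly scattered entries the right order is
$\mu_0rn\log n$ \citep{CandesTao10,Hariri26a,Yan26}, where the standard
incoherence parameter $\mu_0$ plays the role of $\mu^2$. Patterns containing
whole rows and columns reduce $\log n$ to $\log r$ for general matrices as well
\citep{Xu15,Hamm20}. \citet{KS14} proved lower bounds for non-adaptive sampling
when the row space is coherent. The closest result to ours is that of
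\citet[Cor.~3]{Hariri26b}, who showed that the minimax cost for general
matrices, over all random patterns, has order $\min\{n^2,\mu_0rn\log r\}$. That
work covers more sampling models and matrix shapes than we do, but its upper
and lower bounds agree only up to absolute constants (in its Theorem~1 these
are $2^{50}$ and $2^{-20}$). Bounds of this kind cannot tell whether columns
are the best pattern.

Our main contribution is to decide this, for coherence bounds $\mu$ that stay
above a constant larger than one. When $r\ge2$ is a fixed Hadamard order and
$n\to\infty$, the best success probability that any non-adaptive scheme can
guarantee with $xn$ entries converges to the probability that a coupon
collector finishes in $\lfloor x\rfloor$ draws. The \nys\ method attains this
value. When $r\to\infty$ and $\mu^2r^2\log^3r=o(n)$, the best success
probability with $\mu^2rn(\log r+c)$ entries tends to $\exp(-e^{-c})$, and the
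\nys\ method attains this too. Finally, when $r\to\infty$ and
$\mu^2r\log^2r=o(n)$, the number of entries that is necessary and sufficient is
\begin{equation}
\label{eq:main}
(1+o(1))\,\mu^2rn\,\min\Big\{\log r,\ \frac12\log\frac{n}{\mu^2}\Big\}.
\end{equation}
Columns attain the first term of the minimum and cannot do better. The second
term is attained by reading random diagonal blocks and a few entries that link
them. Thus columns cease to be optimal near $r=\sqrt n/\mu$. The lower bounds
hold even if the decoder is given the diagonal of $G$ for free.

Section \ref{sec:prelim} defines the model and reviews the \nys\ guarantee.
Section \ref{sec:lower} proves a lower bound for arbitrary patterns and deduces
the two low-rank results. Section \ref{sec:high} presents the block scheme,
proves (\ref{eq:main}), and extends it to general square matrices.

\section{Preliminaries}
\label{sec:prelim}
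Let $G\in\Rset^{n\times n}$ be SPSD of rank $\rho$, with thin singular value
decomposition $G=V\Sigma V^\top$. We write $v_1,\ldots,v_n\in\Rset^\rho$ for
the rows of $V$, and $G_{I,J}$ for the submatrix with rows $I$ and columns $J$.
If vectors $y_1,\ldots,y_s$ span $\Rset^\rho$, their \emph{leverage scores} are
the numbers $y_i^\top(\sum_jy_jy_j^\top)^{-1}y_i$. These do not change when an
invertible linear map is applied to all the vectors. Logarithms are natural,
and $[n]=\{1,\ldots,n\}$.

\subsection{Coherence and non-adaptive schemes}
We use the notion of coherence of \citet{TR10}, which they adapted from
\citet{CandesRomberg07}.

\begin{definition}[Coherence]
The coherence of $V$ is $\mu(V)=\sqrt n\max_{i,j}|V_{ij}|$. The class
$\cG=\cG(n,r,\mu)$ consists of the $n\times n$ SPSD matrices of rank at most
$r$ that have a thin singular value decomposition with $\mu(V)\le\mu$.
\end{definition}

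Throughout, $r\ge2$ and $\mu\ge1$, and we put
\begin{equation}
p=\frac1{\mu^2r},\qquad N=\frac n{\mu^2},\qquad
L=\min\Big\{\log r,\ \frac12\log N\Big\}.
\end{equation}
Every $G\in\cG$ satisfies
\begin{equation}
\label{eq:leverage}
\max_i\norm{v_i}^2\le\frac{\mu^2r}{n}=\frac1{pn}.
\end{equation}

\begin{definition}[Non-adaptive scheme]
A scheme with budget $m$ draws a random graph $\Omega$ on $[n]$, independently
of $G$, that always has at most $m$ edges. It receives $G_{ij}$ for every edge
$\{i,j\}$, together with the diagonal of $G$, and outputs a matrix $\widehat G$
by an arbitrary, possibly randomized, rule. The minimax success probability is
\[
P^*(m)=\sup_{\text{schemes}}\ \inf_{G\in\cG}\ \Pr[\widehat G=G].
\]
\end{definition}

Along a sequence of parameters, we call $m_0$ a \emph{sharp threshold} if, for
every fixed $0<\eps<1$, the minimax success probability tends to $0$ at budget
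$(1-\eps)m_0$ and to $1$ at budget $(1+\eps)m_0$.

Our recovery guarantees use only (\ref{eq:leverage}). Our lower bounds for
$\cG$ use only matrices whose nonzero eigenvalues are distinct, for which
$\mu(V)$ does not depend on a choice of basis. The theorems on $P^*$ therefore
remain true if $\cG$ is restricted to such matrices, or enlarged to all SPSD
matrices of rank at most $r$ that satisfy (\ref{eq:leverage}).

An integer $h\ge2$ is a \emph{Hadamard order} if some $h\times h$ orthogonal
matrix has all its entries equal to $\pm h^{-1/2}$. The number $2$ is a
Hadamard order, and so is $2(u+1)$ for every odd prime $u$ \citep{Paley33}. By
the prime number theorem with its classical error term, the largest Hadamard
order not exceeding $x$ is
\begin{equation}
\label{eq:hadamard}
x\big(1-O(1/\log^2x)\big).
\end{equation}

\subsection{Coupon collecting}
Let $h\ge2$ be an integer and $0<q\le1/h$. An \emph{$(h,q)$-draw} takes each of
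the colors $1,\ldots,h$ with probability $q$, and is blank otherwise. The
probability that $l$ independent draws contain every color is
\begin{equation}
\kappa_{h,q}(l)=\sum_{j=0}^h(-1)^j\binom hj(1-jq)^l .
\end{equation}
We need three standard estimates.

\begin{lemma}
\label{lem:coupon}
Let $\nu$ be the number of colors missing from $l$ independent $(h,q)$-draws,
and let $\lambda=h(1-q)^l$.
\begin{enumerate}
\item[(a)] $1-\lambda\le\kappa_{h,q}(l)\le1/\lambda$.
\item[(b)] $\E[\nu^{-1};\,\nu\ge1]\le6/\lambda$.
\item[(c)] If $h\to\infty$ and $ql-\log h\to c\in\Rset$, then
$\kappa_{h,q}(l)\to\exp(-e^{-c})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\E\nu=\lambda$, and $\Var\nu\le\lambda$ because $1-2q\le(1-q)^2$. The
inequalities of Markov and Chebyshev give (a). The expectation in (b) is at
most $2/\lambda+\Pr[\nu<\lambda/2]\le6/\lambda$. In (c) we have $q^2l\to0$, so
the $j$th factorial moment $h(h-1)\cdots(h-j+1)(1-jq)^l$ tends to $e^{-cj}$.
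Hence $\nu$ converges in law to a Poisson variable of mean $e^{-c}$.
\end{proof}

\subsection{\nys\ method}
The \nys\ method draws $l$ indices uniformly with replacement and returns
$\widetilde G=CW^+C^\top$, where $C$ holds the sampled columns and $W$ is the
corresponding $l\times l$ principal submatrix. It is a scheme with budget $nl$.
It is exact whenever $\rank(W)=\rank(G)$ (\citealp{Kumar09};
\citealp[Thm.~1]{TR10}), that is, whenever the sampled vectors $v_i$ span
$\Rset^\rho$. The probability of this event is controlled by a familiar
dimension count, for which we claim no novelty.

\begin{lemma}
\label{lem:span}
Let $h\ge2$, $0<q\le1/h$ and $\rho\le h$. Suppose that $y_1,\ldots,y_s$ span
$\Rset^\rho$ and have leverage scores at most $1/(qs)$. Then $l$ of them, drawn
uniformly with replacement, span $\Rset^\rho$ with probability at least
$\kappa_{h,q}(l)$.
\end{lemma}
\begin{proof}
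We may assume $\sum_iy_iy_i^\top=I$. Suppose the span of the vectors drawn so
far has codimension $j$, and let $\Pi$ project onto its orthogonal complement.
Then $j=\sum_i\norm{\Pi y_i}^2$, and each term is at most $1/(qs)$. So at least
$jqs$ terms are nonzero, and the next draw lowers the codimension with
probability at least $jq$. The number of missing colors drops from $j$ with
probability exactly $jq$. Both quantities drop by at most one per step, so they
can be coupled in such a way that the first never exceeds the second.
\end{proof}

By (\ref{eq:leverage}) and Lemma \ref{lem:span},
\begin{equation}
\label{eq:nystrom}
P^*(nl)\ \ge\ \inf_{G\in\cG}\Pr[\widetilde G=G]\ \ge\ \kappa_{r,p}(l).
\end{equation}

\section{Lower bounds for arbitrary patterns}
\label{sec:lower}
In this section we show that (\ref{eq:nystrom}) is asymptotically an equality
at low rank. The starting point is the obstruction of \citet{CandesTao10}, also
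used with hidden signs by \citet{Hariri26a,Hariri26b}: in a block diagonal
matrix, a row cannot be recovered unless it is observed inside its own block.
When the blocks are placed at random, this becomes a question about random
colorings of $\Omega$. The main work is to answer that question for every graph
without losing a constant factor.

\subsection{Random colorings of a sparse graph}
Fix an integer $l\ge1$, and color the vertices of a graph by independent
$(h,q)$-draws. Call a vertex \emph{lonely} if its degree is less than $2l$, it
is not blank, and none of its neighbors has its color.

\begin{lemma}
\label{lem:lonely}
Let $0<\eps\le1$, and let $\Omega$ be a graph with $n$ vertices and at most
$(1-\eps)ln$ edges. The number $K$ of lonely vertices satisfies
\begin{equation}
\label{eq:lonely}
\E\,2^{-K/2}\le\kappa_{h,q}(l-1)
+\frac{44}{\eps}\sqrt{\frac{l+1/q}{hn}}\,(1-q)^{-l}.
\end{equation}
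\end{lemma}
\begin{proof}
\emph{Charging the edges.} Put $D=4(l+1/q)/\eps$. Call a vertex heavy if its
degree exceeds $D$, and light otherwise. There are at most $2ln/D\le\eps n/2$
heavy vertices. For a light vertex $v$, let $f_v$ and $g_v$ count its heavy and
its light neighbors. The sum of $f_v+g_v/2$ over the light vertices is at most
the number of edges, so at most $(1-\eps)n$ of them have $f_v+g_v/2\ge l$. Let
$A$ be the set of the other light vertices. Then
\begin{equation}
\label{eq:A}
|A|\ge\eps n/2,\qquad f_v\le l-1\quad\text{and}\quad f_v+g_v<2l
\quad\text{for all }v\in A.
\end{equation}

\emph{Conditioning on the heavy vertices.} Until the last step, all
expectations are conditional on the colors of the heavy vertices. For $v\in A$,
let $M_v$ be the set of colors that appear on no heavy neighbor of $v$, and let
$A'=\{v\in A:M_v\ne\emptyset\}$. For $v\in A'$ define
\[
\omega_v=\frac{(1-q)^{-g_v}}{|M_v|},\qquad
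Z_v=\frac{\omega_v}{q}\,\mathbf 1[v\text{ is lonely}],
\]
and put $Z=\sum_{v\in A'}Z_v$ and $S=\sum_{v\in A'}\omega_v$. The vertex $v$ is
lonely with probability $|M_v|q(1-q)^{g_v}=q/\omega_v$. Therefore
\begin{equation}
\label{eq:moments}
\E Z_v=1,\qquad \E\sum_{v\in A'}Z_v^2=S/q\le DS .
\end{equation}

\emph{Covariances.} Let $u\ne v$ in $A'$ have $c_{uv}$ common light neighbors.
For $a\in M_u$ and $a'\in M_v$, consider the events that $u$ is lonely with
color $a$ and that $v$ is lonely with color $a'$. Let $R_{aa'}$ be their joint
probability divided by the product of their probabilities. With
$\theta=(1-2q)/(1-q)^2\in[0,1]$, independence of the colors gives
\[
R_{aa'}=\begin{cases}
\theta^{c_{uv}} & \text{if $u,v$ are not adjacent and }a\ne a',\\
(1-q)^{-c_{uv}} & \text{if $u,v$ are not adjacent and }a=a',\\
\theta^{c_{uv}}(1-q)^{-2} & \text{if $u,v$ are adjacent and }a\ne a',\\
0 & \text{if $u,v$ are adjacent and }a=a'.
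\end{cases}
\]
Now $\E Z_uZ_v$ is the average of $R_{aa'}$ over $M_u\times M_v$, and the pairs
with $a=a'$ form a fraction at most $1/|M_v|$ of this set. Since $q\le1/2$, we
have $(1-q)^{-2}\le1+6q$. Hence
\[
\Cov(Z_u,Z_v)\le6q\,\mathbf 1[u\sim v]+\frac{(1-q)^{-c_{uv}}-1}{|M_v|}
\le6q\,\mathbf 1[u\sim v]+\frac{c_{uv}}{g_v}\,\omega_v .
\]
The last step uses $c_{uv}\le g_v$ and the convexity of $c\mapsto(1-q)^{-c}$,
and the last term is read as zero if $g_v=0$. Light vertices have degree at
most $D$, so $\sum_{u\ne v}c_{uv}\le g_vD$. Also $q\le1/h\le\omega_v$. Thus
$\sum_{u\ne v}\Cov(Z_u,Z_v)\le7D\omega_v$, and with (\ref{eq:moments}) we get
$\Var Z\le8DS$.

\emph{Counting lonely vertices.} Let $y$ be the conditional expectation of
$2^{-K/2}$, and suppose $A'\ne\emptyset$. By Chebyshev's inequality,
$Z<|A'|/2$ has probability at most $32DS/|A'|^2$. If $Z\ge|A'|/2$, the
Cauchy--Schwarz inequality gives $|A'|^2/4\le K\sum_vZ_v^2$, and so
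\[
2^{-K/2}\le\frac2K\le\frac{8\sum_vZ_v^2}{|A'|^2}.
\]
By (\ref{eq:moments}), $y\le40DS/|A'|^2$. As $y\le1$, we obtain
$y|A'|\le\sqrt y\,|A'|\le\sqrt{40DS}$, which also holds when $A'$ is empty.
Consequently
\begin{equation}
\label{eq:y}
y=y\Big(1-\frac{|A'|}{|A|}\Big)+\frac{y|A'|}{|A|}
\le1-\frac{|A'|}{|A|}+\frac{\sqrt{40DS}}{|A|}.
\end{equation}

\emph{Averaging over the heavy vertices.} By (\ref{eq:A}), a vertex $v\in A$
lies outside $A'$ with probability $\kappa_{h,q}(f_v)\le\kappa_{h,q}(l-1)$. By
Lemma \ref{lem:coupon}(b) and (\ref{eq:A}),
\[
\E S\le\sum_{v\in A}\frac{6(1-q)^{-g_v}}{h(1-q)^{f_v}}
\le\frac{6|A|}{h}(1-q)^{-2l}.
\]
Taking expectations in (\ref{eq:y}) and applying Jensen's inequality gives
\[
\E\,2^{-K/2}\le\kappa_{h,q}(l-1)+\sqrt{\frac{240D}{h|A|}}\,(1-q)^{-l}.
\]
Finally, $240D/|A|\le1920(l+1/q)/(\eps^2n)$ and $\sqrt{1920}<44$.
\end{proof}

The two terms of (\ref{eq:lonely}) correspond to the two arrangements described
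in Section \ref{sec:intro}. For $h\approx r$ and $q\approx p$, the first is
small until $pl$ approaches $\log r$, and the second is small until $pl$
approaches $\frac12\log N$.

\subsection{Hard matrices of low coherence}
The natural singular vectors of a block diagonal matrix are supported on single
blocks, and their coherence is too large by a factor of about $\sqrt r$. We
correct this with a small perturbation that makes the eigenvalues distinct and
spreads every singular vector evenly over the blocks. The perturbation is kept
sparse so that a scheme is unlikely to learn from it.

\begin{lemma}
\label{lem:aux}
Let $h=h_1\cdots h_k$ be a product of Hadamard orders, and let
$\Gamma=h_1+\cdots+h_k$. There are an orthogonal $h\times h$ matrix $Q$ with
entries $\pm h^{-1/2}$, a diagonal matrix $\Lambda$ with distinct positive
diagonal entries, and vectors $z_1,\ldots,z_{kh}\in\Rset^h$ of norm at most
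$n^{-1/2}$, such that $\sum_jz_jz_j^\top=Q\Lambda Q^\top$ and each coordinate
is nonzero in exactly $\Gamma$ of the $z_j$.
\end{lemma}
\begin{proof}
Let $Q_i$ be orthogonal of order $h_i$ with entries $\pm h_i^{-1/2}$, and let
$Q=Q_1\otimes\cdots\otimes Q_k$. For positive diagonal matrices $\Lambda_i$ of
order $h_i$, take the $z_j$ to be the columns of the $k$ matrices
\[
B_i=I\otimes\cdots\otimes Q_i\Lambda_i^{1/2}\otimes\cdots\otimes I .
\]
Each row of $B_i$ has $h_i$ nonzero entries, and
$B_iB_i^\top=Q(I\otimes\cdots\otimes\Lambda_i\otimes\cdots\otimes I)Q^\top$.
The diagonal entries of $\Lambda$ are thus the sums of one diagonal entry from
each $\Lambda_i$. They are distinct for a generic choice, and scaling all the
$\Lambda_i$ by a small common factor gives the bound on the norms.
\end{proof}

\begin{theorem}
\label{thm:finite}
Let $h$, $k$ and $\Gamma$ be as in Lemma \ref{lem:aux}, with $h\le r$ and
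$kh<n$. Let $0<\gamma<1$, put
\begin{equation}
\label{eq:q}
q=\frac1{\mu^2h\,(1-\gamma)(1-kh/n)},
\end{equation}
and suppose that $hq\le1$. Then for every integer $l\ge1$ and every
$0<\eps\le1$,
\begin{equation}
\label{eq:finite}
P^*\big((1-\eps)ln\big)\le\kappa_{h,q}(l-1)
+\frac{44}{\eps}\sqrt{\frac{l+1/q}{hn}}\,(1-q)^{-l}
+\frac{2kh+4l\Gamma}{n}+he^{-\gamma^2N/(2h)}.
\end{equation}
\end{theorem}
\begin{proof}
Draw three independent objects: a coloring $\chi$ of $[n]$ by independent
$(h,q)$-draws, a uniform injection $\pi:[kh]\to[n]$, and a uniform sign vector
$\xi\in\{\pm1\}^n$. Call a vertex \emph{ordinary} if it is outside the image of
$\pi$, and let $n_a$ count the ordinary vertices of color $a$. Set
$G=X^\top X$, where $X\in\Rset^{h\times n}$ has columns
\[
x_v=\begin{cases}
z_j & \text{if }v=\pi(j),\\
\xi_ve_a/\sqrt{n_a} & \text{if $v$ is ordinary and has color }a,\\
0 & \text{if $v$ is ordinary and blank.}
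\end{cases}
\]

We first check that $G$ is likely to lie in $\cG$. Each $n_a$ is binomial with
mean $(n-kh)q=N/((1-\gamma)h)$. By the Chernoff bound, all $n_a$ are at least
$N/h$ except with probability at most $he^{-\gamma^2N/(2h)}$. When they are,
$XX^\top=Q(I+\Lambda)Q^\top$. So $V=X^\top Q(I+\Lambda)^{-1/2}$ has orthonormal
columns and $G=V(I+\Lambda)V^\top$. In an ordinary row of color $a$, the
entries of $V$ have size at most $(hn_a)^{-1/2}\le\mu/\sqrt n$. In row
$\pi(j)$ they have size at most $\norm{z_j}\le n^{-1/2}$. Hence $G\in\cG$, and
its nonzero eigenvalues are distinct.

It remains to bound the probability that a scheme recovers this random $G$ by
the first three terms of (\ref{eq:finite}). We may fix the randomness of the
scheme, and with it $\Omega$. Call a vertex $v$ of color $a$ \emph{hidden} if
it is lonely under $\chi$, is ordinary, and has no neighbor $\pi(j)$ with
$z_j(a)\ne0$. All observed off-diagonal entries in the row of a hidden vertex
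are zero, and the diagonal does not depend on $\xi$. So, given $\chi$ and
$\pi$, the output does not depend on the signs of the hidden vertices. Each of
these signs is nevertheless determined by $G$, since
$G_{v,\pi(j)}=\xi_vz_j(a)/\sqrt{n_a}$ is nonzero for some $j$. If $K'$ vertices
are hidden, the conditional probability of success is therefore at most
$2^{-K'}$.

Given $\chi$, a lonely vertex has fewer than $2l$ neighbors, so it fails to be
hidden with probability at most $(kh+2l\Gamma)/n$. By Markov's inequality,
$\Pr[K'<K/2]\le(2kh+4l\Gamma)/n$. Since
$\E2^{-K'}\le\E2^{-K/2}+\Pr[K'<K/2]$, Lemma \ref{lem:lonely} completes the
proof.
\end{proof}

\subsection{Optimality of the \nys\ method at low rank}
We can now compare the \nys\ method with every other non-adaptive scheme. We
begin with fixed rank.

\begin{theorem}
\label{thm:fixed}
Fix a Hadamard order $r$ and real numbers $\mu>1$ and $x\ge0$. Then
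\begin{equation}
\lim_{n\to\infty}P^*(xn)=\sum_{j=0}^r(-1)^j\binom rj
\Big(1-\frac{j}{\mu^2r}\Big)^{\lfloor x\rfloor}.
\end{equation}
The \nys\ method with $\lfloor x\rfloor$ columns succeeds with at least this
probability, for every $n$ and every $G\in\cG$.
\end{theorem}
\begin{proof}
The sum is $\kappa_{r,p}(\lfloor x\rfloor)$, so (\ref{eq:nystrom}) gives the
second claim and one direction of the first. For the other direction, apply
Theorem \ref{thm:finite} with $k=1$, $h=r$, $\gamma=n^{-1/3}$,
$l=\lfloor x\rfloor+1$ and $\eps=1-x/l$. Then $q\to p$, and $hq\le1$ for large
$n$ because $\mu>1$. The first term of (\ref{eq:finite}) tends to
$\kappa_{r,p}(\lfloor x\rfloor)$, and the others tend to zero.
\end{proof}

The limit is a step function of $x$, so an extra budget of less than one column
has no value, however it is spread over the matrix. For example, let $r=2$ and
$\mu^2=2$. Ten columns guarantee success probability $0.888\ldots$ and eleven
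guarantee $0.916\ldots$. Every non-adaptive scheme that guarantees $0.9$
therefore needs a budget of $(11-o(1))n$, although the matrix has fewer than
$2n$ parameters.

For growing rank no arithmetic condition is needed.

\begin{theorem}
\label{thm:window}
Suppose that $r\to\infty$, $\liminf\mu>1$ and $\mu^2r^2\log^3r=o(n)$. Then for
every fixed $c\in\Rset$,
\begin{equation}
P^*\big(\mu^2rn(\log r+c)\big)\to\exp(-e^{-c}),
\end{equation}
and the \nys\ method with $\lfloor\mu^2r(\log r+c)\rfloor$ columns attains this
limit.
\end{theorem}
\begin{proof}
The \nys\ guarantee follows from (\ref{eq:nystrom}) and Lemma
\ref{lem:coupon}(c). For the converse, fix $c'>c$. Apply Theorem
\ref{thm:finite} with $k=1$, with $h$ the largest Hadamard order not exceeding
$r$, and with
\[
\gamma=\frac1{\log^2r},\qquad l=\Big\lceil\frac{\log r+c'}{p}\Big\rceil,\qquad
\eps=\frac{c'-c}{\log r+c'} .
\]
Then $(1-\eps)l\ge(\log r+c)/p$. By (\ref{eq:hadamard}) and (\ref{eq:q}),
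$q=p(1+O(1/\log^2r))$. It follows that $hq\le1$ eventually, that
$q(l-1)-\log h\to c'$, and that $(1-q)^{-l}=O(r)$. The first term of
(\ref{eq:finite}) thus tends to $\exp(-e^{-c'})$. The other three are bounded
by
\[
O\big(r\log^{3/2}r/\sqrt N\big),\qquad O\big(r^2\log r/N\big),\qquad
r\exp\big(-N/(2r\log^4r)\big),
\]
and all tend to zero because $r^2\log^3r=o(N)$. Now let $c'$ decrease to $c$.
\end{proof}

\section{Sharp thresholds at higher rank}
\label{sec:high}
The second term of (\ref{eq:finite}) becomes the limiting one when $r$ exceeds
about $\sqrt N$. In this section we show that it reflects the existence of a
better scheme.

\subsection{Linked diagonal blocks}
The scheme reads random diagonal blocks, each large enough to have the same
rank as $G$. A block determines its points up to an orthogonal transformation,
and a few more entries align it with the first block. Both ingredients have
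precedents. \citet{Bishop14} align factorizations of overlapping principal
submatrices, and \citet{Si14} approximate a kernel matrix by factoring diagonal
blocks and fitting link matrices to sampled off-diagonal entries. What we need
is an exact guarantee in which the links cost a vanishing fraction of the
total. It rests on the following case of the matrix Chernoff bound.

\begin{theorem}[\citealp{Tropp11}, Thm.~2.2]
\label{thm:chernoff}
Let $v_1,\ldots,v_n\in\Rset^\rho$ satisfy $\sum_iv_iv_i^\top=I$ and
$\norm{v_i}^2\le1/(pn)$. Let $J$ be a uniformly random subset of $[n]$ of size
$b$. For $0<\eta<1$ and $\phi(\eta)=1-\eta+\eta\log\eta$,
\[
\Pr\Big[\lambda_{\min}\Big(\sum_{i\in J}v_iv_i^\top\Big)\le\frac{\eta b}{n}\Big]
\le\rho\,e^{-\phi(\eta)pb}.
\]
\end{theorem}

Note that $0<\phi(\eta)<1$, and that $\phi(\eta)\to1$ as $\eta\to0$.

\begin{theorem}
\label{thm:blocks}
Let $N\ge r$ and $0<\eta,\delta<1$. Put $\beta=\log(4N/\delta)$ and
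$b=\lceil\beta/(\phi(\eta)p)\rceil$, and suppose that $b\le n$. There is a
scheme with budget
\begin{equation}
\label{eq:blockcost}
(n+b)\Big(\frac b2+\frac{3}{\eta^2p}\Big)
\end{equation}
that recovers each $G\in\cG$ with probability at least $1-\delta$. Its decoder
only factors and multiplies matrices and solves linear systems.
\end{theorem}
\begin{proof}
Put $T=\lceil n/b\rceil$ and $w=\lceil2\beta/(\eta p)^2\rceil$. Cover $[n]$ by
$T$ sets of size $b$, and apply a uniformly random permutation to obtain
$J_1,\ldots,J_T$. Read every block $G_{J_t,J_t}$. For each $t\ge2$, also read
$w$ entries of $G_{J_1,J_t}$, drawn uniformly with replacement. This takes at
most $T(b^2/2+w)$ entries. Since $pb\ge\beta\ge2$, we have
$w/b\le3/(\eta^2p)$, and $Tb\le n+b$ then gives (\ref{eq:blockcost}). We also
have $rT\le2rn/b=2N/(pb)\le N$.

Each $J_t$ is a uniformly random set of size $b$. By Theorem
\ref{thm:chernoff}, except with probability $Tre^{-\beta}\le\delta/4$, we have
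$\sum_{i\in J_t}v_iv_i^\top\succeq(\eta b/n)I$ for all $t$. Condition on such a
choice of blocks. For every $t$, the vectors $(v_i)_{i\in J_t}$ then span
$\Rset^\rho$, and by (\ref{eq:leverage}) their leverage scores are at most
$1/(\eta pb)$.

The decoder factors $G_{J_t,J_t}=Y_t^\top Y_t$, with
$Y_t\in\Rset^{\rho\times b}$ of full row rank. Let $X_t$ consist of the columns
of $\Sigma^{1/2}V^\top$ indexed by $J_t$. Since $X_t^\top X_t=Y_t^\top Y_t$, we
have $X_t=O_tY_t$ for an orthogonal matrix $O_t$. With $R_t=O_1^\top O_t$,
\begin{equation}
\label{eq:assemble}
R_1=I,\qquad G_{J_s,J_t}=Y_s^\top R_s^{-1}R_tY_t\quad\text{for all }s,t .
\end{equation}
So it suffices to find $R_2,\ldots,R_T$.

An entry of $G_{J_1,J_t}=Y_1^\top R_tY_t$ is the inner product of $R_t$, viewed
as a vector in $\Rset^{\rho^2}$, with a known column of $Y_1\otimes Y_t$. The
leverage scores of these $b^2$ columns are products of those of the columns of
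$Y_1$ and $Y_t$, so they are at most $1/(\eta^2p^2b^2)$. Apply Lemmas
\ref{lem:span} and \ref{lem:coupon}(a) with $h=r^2$ and $q=\eta^2p^2$. Except
with probability at most $r^2e^{-\eta^2p^2w}\le r^2e^{-2\beta}$, the sampled
columns span $\Rset^{\rho^2}$, and $R_t$ is then the unique solution of a known
linear system. The probability that this fails for some $t$ is at most
$Tr^2e^{-2\beta}\le N^2e^{-2\beta}\le\delta/16$.
\end{proof}

\subsection{The threshold for SPSD matrices}
Together, the \nys\ method and the block scheme match the lower bound.

\begin{theorem}
\label{thm:threshold}
Suppose that $r\to\infty$, $\liminf\mu>1$ and $\mu^2r\log^2r=o(n)$.
\begin{enumerate}
\item[(a)] Non-adaptive exact recovery on $\cG$ has the sharp threshold
\[
\mu^2rn\,\min\Big\{\log r,\ \frac12\log\frac n{\mu^2}\Big\}.
\]
\item[(b)] For schemes that read only whole columns and the diagonal, the sharp
threshold is $\mu^2rn\log r$, and the \nys\ method attains it.
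\end{enumerate}
\end{theorem}
\begin{proof}
The hypothesis says that $r\log^2r=o(N)$. In particular $r\log N=o(N)$, and
eventually $\frac12\log r\le L\le\log r$. Fix $0<\eps<1$.

\emph{Sufficiency.} By (\ref{eq:nystrom}) and Lemma \ref{lem:coupon}(a), the
\nys\ method with $\lfloor(1+\eps)(\log r)/p\rfloor$ columns succeeds with
probability $1-O(r^{-\eps})$. In Theorem \ref{thm:blocks}, take
$\eta=(\log N)^{-1/3}$ and $\delta=1/\log N$. Then $b=(1+o(1))(\log N)/p=o(n)$,
and the budget (\ref{eq:blockcost}) is $(\frac12+o(1))n(\log N)/p$. This proves
sufficiency in (a) and (b).

\emph{Necessity in (a).} Choose the integer $k$ so that
$\log r\le r/2^{k-1}<2\log r$. Let $h_1$ be the largest Hadamard order not
exceeding $r/2^{k-1}$, and let $h_2=\cdots=h_k=2$. By (\ref{eq:hadamard}),
$h=(1-o(1))r$, while $k$ and $\Gamma$ are $O(\log r)$. With
$\gamma=(\log r)^{-1/2}$ we get $q=(1+o(1))p$, and $hq\le1$ eventually. Apply
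Theorem \ref{thm:finite} with $l=\lceil(1-\eps)L/p\rceil$. We have
\[
(1-q)^{-l}=e^{(1-\eps+o(1))L},\qquad \frac{l+1/q}{hn}=O(L/N).
\]
By Lemma \ref{lem:coupon}(a), the first term of (\ref{eq:finite}) is at most
$(1-q)^{-l}/h$, which tends to zero because $e^L\le r$. The second term is
$O(\sqrt L\,e^{-(\eps-o(1))L})=o(1)$ because $e^L\le\sqrt N$. The third is
$O(r\log^2r/N)=o(1)$, and the fourth is at most $r\exp(-N/(2r\log r))=o(1)$.
Hence $P^*((1-\eps)^2Ln/p)\to0$, and $\eps$ was arbitrary.

\emph{Necessity in (b).} Now let $l=\lceil(1-\eps/2)(\log r)/p\rceil$. Since
$l=o(n)$, reading $l$ distinct columns costs $(1-o(1))ln$ entries. So a budget
of $(1-\eps)n(\log r)/p$ eventually buys fewer than $l$ columns. Use the random
matrix from the proof of Theorem \ref{thm:finite}, with $h$, $k$ and $\gamma$
as above, and fix the chosen columns. With probability at least
$1-\kappa_{h,q}(l)=1-o(1)$, some color appears on none of them under $\chi$.
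Let $a$ be the least such color. Except with probability $l\Gamma/n=o(1)$, no
chosen index equals $\pi(j)$ with $z_j(a)\ne0$. The observations then do not
depend on the signs of the $n_a$ ordinary vertices of color $a$, and the scheme
succeeds with conditional probability at most $2^{-n_a}$. With probability
$1-o(1)$ we have $G\in\cG$ and $n_a\ge N/h\to\infty$, which completes the
proof.
\end{proof}

Under the hypotheses of Theorem \ref{thm:threshold}, the \nys\ method is
therefore asymptotically optimal if and only if $r\le N^{1/2+o(1)}$. If
$r=N^{\alpha+o(1)}$ with $\frac12<\alpha\le1$, it reads $2\alpha+o(1)$ times as
many entries as necessary.

\subsection{The threshold for general square matrices}
The same arguments apply in the usual setting of matrix completion. Let
$\mathcal F$ be the class of real $n\times n$ matrices $F$ of rank at most $r$
such that, in a thin singular value decomposition $F=U\Sigma V^\top$, all rows
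of $U$ and $V$ have squared norm at most $\mu^2r/n$. This is standard
incoherence with $\mu_0=\mu^2$. A scheme with budget $m$ now reads a random set
of at most $m$ of the $n^2$ entries, chosen independently of $F$, and the
diagonal is not free. The next theorem supplies the leading constant in the
square, fixed-budget case of the rate of \citet[Cor.~3]{Hariri26b}.

\begin{theorem}
\label{thm:general}
Suppose that $r\to\infty$, $\liminf\mu>1$ and $\mu^2r\log^2r=o(n)$. Then
non-adaptive exact recovery on $\mathcal F$ has the sharp threshold
$\mu^2rn\log\min\{r^2,\,n/\mu^2\}$.
\end{theorem}
\begin{proof}
The claimed threshold is $2Ln/p$. Fix $0<\eps<1$.

\emph{Sufficiency.} First, draw $\lfloor(1+\eps)(\log r)/p\rfloor$ rows and as
many columns, uniformly with replacement. Let $R$ and $C$ hold these rows and
columns, and let $W$ be their intersection. By Lemmas \ref{lem:span} and
\ref{lem:coupon}(a), with probability $1-o(1)$ the sampled submatrices of $U$
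and $V$ both have full column rank, in which case $F=CW^+R$. The cost is at
most $2(1+\eps)n(\log r)/p$.

Second, use the pattern of Theorem \ref{thm:blocks}, with $\eta$ and $\delta$
as in the proof of Theorem \ref{thm:threshold}. A block now costs $b^2$
entries, so the total is $(1+o(1))n(\log N)/p$. Apply Theorem
\ref{thm:chernoff} to both $U$ and $V$. Except with probability $\delta/2$,
every block has rank $\rho=\rank(F)$, and in a factorization
$F_{J_t,J_t}=Y_t^\top Y'_t$ with $Y_t,Y_t'\in\Rset^{\rho\times b}$ the columns
of both factors have leverage scores at most $1/(\eta pb)$. The columns of
$U^\top$ and of $\Sigma V^\top$ indexed by $J_t$ are $O_tY_t$ and $O'_tY'_t$,
for square matrices with $O_t^\top O'_t=I$. With $R_t=O_1^\top O'_t$, equation
(\ref{eq:assemble}) becomes $R_1=I$ and
$F_{J_s,J_t}=Y_s^\top R_s^{-1}R_tY'_t$. As before, the link entries determine
all the $R_t$ except with probability $\delta/16$.

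\emph{Necessity.} Let $h=r$, $\gamma=(\log r)^{-1/2}$, $q=p/(1-\gamma)$ and
$l=\lceil(1-\eps)L/p\rceil$. Eventually $hq\le1$. A pattern of at most
$2(1-\eps)ln$ entries is a bipartite graph on the $2n$ rows and columns, to
which Lemma \ref{lem:lonely} applies with $2n$ in place of $n$. Color its
vertices by independent $(h,q)$-draws and give them independent uniform signs.
Put $F_{uv}=\xi_u\xi_v$ if row $u$ and column $v$ are not blank and have the
same color, and $F_{uv}=0$ otherwise. Except with probability at most
$2re^{-\gamma^2N/(2r)}=o(1)$, each color has at least $N/r$ rows and at least
$N/r$ columns, and then $F\in\mathcal F$.

Fix such a coloring. Take all $K$ lonely vertices, and discard one from each
color class that consists entirely of lonely vertices. Every class has at least
two members, so at least $K/2$ vertices remain. Their signs do not affect the
observations. Given all the other signs, they are determined by $F$, because
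$F$ determines the signs in each class up to a common flip. So the scheme
succeeds with conditional probability at most $2^{-K/2}$. Both terms of
(\ref{eq:lonely}) tend to zero by the estimates in the proof of Theorem
\ref{thm:threshold}(a), and $\eps$ was arbitrary.
\end{proof}

\section{Conclusion and future work}
We have determined how far the exact recovery guarantee of \citet{TR10} can be
improved by changing the non-adaptive sampling pattern and the decoder, for
coherence bounds that stay away from one. In the low-rank regimes of Theorems
\ref{thm:fixed} and \ref{thm:window}, uniformly sampled columns already attain
the limiting minimax success probability. In the wider regime of Theorem
\ref{thm:threshold}, they have the optimal leading constant up to rank
$(n/\mu^2)^{1/2+o(1)}$, and linked diagonal blocks have it from there on.

Our sharp results do not cover the endpoint $\mu=1$, or ranks for which
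$\mu^2r\log^2r$ is comparable to $n$ or larger. It also remains to find the
limit in Theorem \ref{thm:fixed} when $r$ is not a Hadamard order, and the
second-order term of the threshold above rank $\sqrt n/\mu$. Finally, we have
considered only exact recovery, and it would be interesting to know when
columns remain the best pattern for approximating matrices of full rank.

\end{document}
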